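# When One Potential Suffices: A Short Proof of the Nested-Prefix Bound for Fractional Split–Localize

Claude

*Autonomous unpublished manuscript*

## Abstract

A search for several targets can be analyzed by watching one integer shrink. Fractional-SL finds at most $K$ targets among $n$ ordered candidates by prefix and singleton queries. Its authors prove a pathwise $O_\lambda(RK\log(en))$ query bound, where $R$ measures the spread of the scores and $\lambda$ is the weight given to singletons. Their proof uses KKT conditions and counts five classes of rounds separately. We give a simpler proof under the same hypotheses. If $b$ is the length of the shortest certified prefix, $m$ the number of active candidates, and $r$ the remaining budget, then $W=bm^{r-1}$ never increases, and every scored query either localizes a target or contracts $W$ by a fixed factor. This bounds the total number of queries by $\max\{7,2\lambda\}RK\log(en)$.

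## 1 Introduction

A negative answer to a prefix query makes two kinds of progress. It shortens the prefix known to contain a target, and it shrinks the active pool. Either gain can be tiny, but a suitably weighted sum of the two is always substantial.

We apply this observation to the Fractional-SL controller of Anonymous (2027), henceforth *the source*. That paper has three theorems. We take its nested-prefix guarantee (Theorem 5) as the main one, since it is the guarantee for the proposed scalable algorithm and has the most involved proof.

The original proof introduces one threshold on the largest action weight and another on the length of the certified prefix. Together with the status of a cover constraint and the answer received, these divide the rounds into five classes. Some classes are charged per target and others over the whole run. A single potential makes this classification unnecessary.

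**Contributions.** First, we prove the theorem at full strength from two elementary lemmas and the potential $bm^{r-1}$. Section 2 and Appendix A contain the whole argument, which invokes no outside result. Second, the same argument covers the budget-one case, which the source analyzes separately. Third, the two lemmas also imply the explicit inequality in the source's appendix, so the simplification loses nothing in the constants.

**Relation to prior work.** The only earlier proof we know is in Appendix D of the source. We reuse, and reprove, several of its ingredients: the ordering and ratio bounds on the weights, the balanced prefix with threshold $2/5$, the decline of the batch score past $1/2$, and the count of guards. Related prefix-crossing arguments appear in Gonen et al. (2022) and Nikpey et al. (2024). We obtain the weight bounds by the classical pairwise-transfer argument of resource allocation, often called Gibbs's lemma (see Patriksson, 2008). Tracking a contaminated set beside the remaining pool goes back to Sobel & Groll (1959), and shrinking a count of hypotheses is the standard halving method (Littlestone, 1988). The new steps are the potential $bm^{r-1}$ and a two-sided bound on query length that holds for large and small weights alike.

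## 2 Problem Formulation and Controller

Logarithms are natural, $[j]=\{1,\dots,j\}$, and $h(p)=-p\log p-(1-p)\log(1-p)$.

A totally ordered set $V$ of $n\ge1$ candidates contains an unknown set of $k\le K$ targets, where $K\ge1$ is known. A query $Q$ is answered positively exactly when it contains a target. The state consists of an active set $C$, a set $L$ of localized targets, and a family of *positive edges*. Initially $C=V$, $L=\varnothing$, and there are no edges. Answers update the state as follows.

- A negative query is deleted from $C$ and from every edge.
- A positive query of size at least two becomes an edge.
- A positive singleton is *localized*: its element moves from $C$ to $L$, and all edges containing it are erased.

Between queries, sound *closures* may delete certified non-targets from $C$ and from the edges. We allow any such deletions, including the source's budget-one closure. Throughout a run, $C$ contains all unlocalized targets and every edge contains at least one of them.

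**The controller.** Fix $\lambda,\tau>0$. Fractional-SL stops when $C=\varnothing$, at which point $L$ is the target set. If $C\ne\varnothing$ and there is no edge, it queries $C$. This query is a *guard*.

All other rounds are *scored*. In a scored round, number the active candidates $1,\dots,m$ in order and put $r=K-|L|\ge1$. Given scores $\theta_1,\dots,\theta_m$, which may depend on the history, the controller computes an exact maximizer $x$ of

$$
\sum_{i=1}^m\bigl(\theta_ix_i+\tau h(x_i)\bigr)
\quad\text{subject to}\quad
x\in[0,1]^m,\quad \sum_{i=1}^m x_i\le r,\quad \sum_{i\in P}x_i\ge1\ \text{ for each edge }P. \tag{1}
$$

A singleton $\{i\}$ scores $\lambda x_i$. A *batch* is a prefix $[j]$ with $2\le j<m$ that contains no edge. It scores $h(p_j)$, where

$$
p_j=1-\prod_{i\le j}(1-x_i).
$$

The controller queries an action of highest score. Ties among singletons go to the earliest one. Other ties may be broken arbitrarily.

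**Nested-prefix regime.** As in the source, we assume that in every scored round

$$
\theta_1\ge\dots\ge\theta_m\ge\theta_1-\Delta,\qquad\text{and we set } R=e^{\Delta/\tau}\ge1. \tag{2}
$$

Each edge is created as a prefix of the active order and remains one under deletions. Let $[b]$ be the shortest edge. The edge constraints in (1) then reduce to the single *cover constraint* $x_1+\dots+x_b\ge1$, and the batches are the prefixes $[j]$ with $2\le j<b$.

## 3 One Potential Controls the Search

Put $\Lambda=\max\{7,2\lambda\}$. Let $T$ count all queries, including guards and localizations.

**Theorem 1 (Nested-prefix guarantee).** *Under (2), for every set of $k\le K$ targets, Fractional-SL started from the empty transcript stops after*

$$
T\le 2k+1+\Lambda RK\log n\le\Lambda RK\log(en) \tag{3}
$$

*queries. In particular, $T=O_\lambda(RK\log(en))$ pathwise.*

*Proof idea.* The remaining targets can be listed, with repetitions, as a tuple in $[b]\times[m]^{r-1}$. We track the size $W=bm^{r-1}$ of this box. Every selected action is a prefix $[q]$, and a negative answer lowers $\log W$ by at least

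$$
q\Bigl(\frac1b+\frac{r-1}{m}\Bigr)\ \ge\ \frac{qx_1}{R}\ \ge\ \frac1{\Lambda R}.
$$

The first inequality comes from the optimality of $x$, and the second from the choice of $q$. A positive batch multiplies $W$ by at most $6/7$. A localization may reset $b$, but it also removes one factor of the box, so $W$ does not grow. Since $1\le W\le n^K$, the bound follows. The full proof is in Appendix A.

**Budget one.** The argument can start at any state with a nonempty family of prefix edges. From there it allows at most $\Lambda R\log(bm^{r-1})$ scored rounds that do not localize. Taking $r=1$ gives the $O_\lambda(R\log(em))$ continuation that the source needs for its anchor example.

**Corollary 2 (Separate constants).** *Under the hypotheses of Theorem 1,*

$$
T\le1+2k+(K+k)\Lambda R+\bigl(7k+\tfrac52RK\bigr)\log n. \tag{4}
$$

Equation 29 of the source has the same form. It has $\lceil R\max\{10,2\lambda/h(2/5)\}\rceil$ in place of $\Lambda R$, and $kR/(1+\log\frac25)>11kR$ in place of $7k$. Thus (4) implies it term by term. Appendix B proves the corollary, which is not needed for Theorem 1.

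**Conclusion.** Fractional-SL behaves as an approximate halving algorithm on the box $[b]\times[m]^{r-1}$. The term $K\log n$ is the logarithm of the initial size of the box, and $\Lambda R$ is the slowdown caused by choosing queries from uncalibrated weights.

## AI Use Statement

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Nested-Prefix Proofs

Both lemmas concern a single scored round.

**Lemma 3 (The weights are ordered and spread out).** *We have $x_1\ge\dots\ge x_m$, $x_b>0$, and*

$$
\frac{x_1}{R}\le\max\Bigl\{\frac1b,\frac rm\Bigr\}\le\frac1b+\frac{r-1}{m}. \tag{5}
$$

*Proof.* Suppose $x_i>x_j$. Moving a little weight from $i$ to $j$ is feasible unless $i\le b<j$ and the cover constraint is tight. The one-sided derivative of the objective along this move is

$$
\theta_j-\theta_i+\tau\log\frac{x_i(1-x_j)}{x_j(1-x_i)},
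$$

read as $+\infty$ if $x_j=0$ or $x_i=1$. If the move is feasible, this derivative is at most zero. Since $1-x_j>1-x_i$, we then have

$$
x_i\le e^{(\theta_i-\theta_j)/\tau}x_j. \tag{6}
$$

For $j<i$ the move is feasible, and (6) contradicts $x_i>x_j$. So $x$ is nonincreasing, and $x_1\ge1/b$.

Taking $i=1$ gives $x_1\le Rx_j$ for all $j\le b$, and for all $j\le m$ if the cover constraint is slack. In particular $x_b>0$. Summing over $j$ gives $bx_1\le R$ in the tight case and $mx_1\le Rr$ in the slack case. The last inequality in (5) holds because $r\ge1$ and $b\le m$. ∎

By the tie rule, the only singleton that can be selected is $\{1\}$. Hence the query is always a prefix $[q]$, with $q=1$ or $2\le q<b$.

**Lemma 4 (The query is neither too short nor too long).** *If $b\ge2$, then $qx_1\ge1/\Lambda$ and $q\le6b/7$. If the query is a batch, then moreover $qx_1\ge2/5$.*

*Proof.* For $j\le b$, monotonicity and the cover constraint give $x_1+\dots+x_j\ge j/b$. Using $1-t\le e^{-t}$ and the union bound,

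$$
1-e^{-j/b}\le p_j\le jx_1. \tag{7}
$$

*Lower bounds.* Both are immediate if $x_1\ge1/5$. Otherwise $p_j$ rises from $p_1<1/5$ to $p_b\ge1-1/e>3/5$ in steps of at most $x_1<1/5$. Some batch therefore has $p_j\in[2/5,3/5]$, and the winning score is at least $h(2/5)>1/2$. If $q=1$, this gives $x_1>1/(2\lambda)$. If $q\ge2$, it gives $qx_1\ge p_q\ge2/5$.

*Upper bound.* Suppose $q>6b/7$. Since $q\le b-1$, we have $b>7$ and $q-1\ge2q-b>5b/7$. So $[q-1]$ is a batch, and $p_{q-1}>1-e^{-5/7}>1/2$ by (7). The winning score is at least $\lambda x_1>0$, so $p_q<1$. Together with $x_q\ge x_b>0$, this gives $p_{q-1}<p_q$. As $h$ is strictly decreasing on $[1/2,1]$, the batch $[q-1]$ outscores $[q]$, a contradiction. ∎

*Full proof of Theorem 1.* At each scored round let $W=bm^{r-1}$, so that $1\le W\le m^r\le n^K$. Primes denote values at the next scored round.

If the round localizes a target and another scored round occurs, then $W'\le(m')^{r'}\le m^{r-1}\le W$.

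Suppose the round does not localize. Then $b\ge2$, since for $b=1$ the query is the edge $\{1\}$, which contains a target. An edge survives the answer, so the next round is scored and $r'=r$. Closures can only decrease $b$ and $m$. A positive answer makes $[q]$ an edge, so Lemma 4 gives

$$
\frac{W'}{W}\le\frac qb\le\frac67\le e^{-1/(\Lambda R)}.
$$

A negative answer deletes $q$ candidates from both $[b]$ and $[m]$, so Lemmas 3 and 4 give

$$
\frac{W'}{W}\le\Bigl(1-\frac qb\Bigr)\Bigl(1-\frac qm\Bigr)^{r-1}
\le\exp\Bigl(-q\Bigl(\frac1b+\frac{r-1}{m}\Bigr)\Bigr)
\le e^{-qx_1/R}\le e^{-1/(\Lambda R)}. \tag{8}
$$

Hence at most $\Lambda R\log(n^K)$ scored rounds fail to localize, and at most $k$ localize.

A negative guard ends the run, and edges are erased only by localization. So each guard after the first requires a new localization, and there are at most $k+1$ guards. Adding the three counts proves the first inequality in (3). The second follows from $2k+1\le3K\le\Lambda RK$. ∎

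## B Explicit Constants

*Proof of Corollary 2.* Guards and localizations again cost at most $2k+1$. The scored rounds form at most $k$ stretches, each ending in a localization. Within a stretch $b$ never increases, and over the whole run neither $m$ nor $W$ increases.

A negative batch has $qx_1\ge2/5$, so by (8) it lowers $\log W$ by at least $2/(5R)$. There are at most $\frac52RK\log n$ such rounds.

A positive batch lowers $\log b$ by at least $1/7$. There are at most $7\log n$ such rounds per stretch.

A negative singleton has $x_1\ge1/\Lambda$, so (5) gives $b\le\Lambda R$ or $m\le\Lambda RK$. It decreases both $b$ and $m$, so there are at most $k\Lambda R+K\Lambda R$ such rounds. Summing gives (4). ∎

## C Scope and Extensions

**Hypotheses.** Like the source's theorem, Theorem 1 assumes noiseless answers, a fixed order, order-aligned scores, and exact optimization. The source's anchor separation (its Theorem 1) is a short direct computation, and we claim no simplification of it.

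**The exact-posterior bound.** One potential also proves the source's Theorem 3. This only merges that paper's two charges, whose use it credits to Nikpey et al. (2024).

Let $\mu_t$ be the posterior on the set $A$ of unlocalized targets, and let $p(Q)$ be the probability that $Q$ is positive. In a scored round $p(C)=1$, and a chain from $\varnothing$ to $C$ adds one candidate at a time. The controller Exact-SL scores each active singleton by $\lambda p(\{v\})$ and each proper chain set of size at least two by $h(p(Q))$. It queries a maximizer. Fix $\alpha\in(0,1/2)$ and put $c=\min\{h(\alpha),\lambda\alpha,\lambda(1-2\alpha)\}$.

**Proposition 5 (Exact-SL bound).** *The expected number of scored rounds is at most $(H(\mu_0)+\lambda\,\mathbb E_{\mu_0}|A|)/c$, where $H$ is Shannon entropy.*

*Proof.* Take the first chain set $Q$ with $p(Q)\ge\alpha$. If it is a singleton, it scores at least $\lambda\alpha$. Otherwise, either $p(Q)\le1-\alpha$, so that $Q\ne C$ scores at least $h(\alpha)$, or its last element scores more than $\lambda(1-2\alpha)$. The winning score is therefore at least $c$.

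Let $\Phi_t=H(\mu_t)+\lambda\,\mathbb E_{\mu_t}|A|\ge0$. The answer to a query $Q$ is a function of $A$, so the entropy falls by $h(p(Q))$ in conditional expectation. The second term falls in conditional expectation by $\lambda p(Q)$ if $Q$ is a singleton, and by zero otherwise. Thus the expected drop in $\Phi_t$ is nonnegative at a guard and at least $c$ in a scored round. Sum over the first $t$ rounds and let $t\to\infty$. ∎
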